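# On the Exact Price of Differential Privacy for Partial Recovery over Well-Separated Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $1+o(1)$, the smallest privacy budget with which an edge differentially private (DP) estimator can label all but a fraction $\beta$ of the vertices of a binary stochastic block model with probability $1-\eta$. It equals $\Lambda(\beta,\eta)/(n(p-q))$ for an explicit function $\Lambda$. We assume known edge probabilities with $n(p-q)^2/p\gg\log n$, unprescribed community sizes, and $\delta\le n^{-2}$. We also assume that $\beta\gg(\log n)/n$ stays away from $1/2$, and that $\eta$ is at least inverse polynomial and stays away from $1$. A polynomial-time spectral method attains the limit for inverse polynomial $\delta$, and an inefficient mechanism attains it under pure DP. When $\epsilon n(p-q)\to\theta\in(0,\infty)$, the best mean overlap tends to $1-\frac12e^{-\theta/2}$.

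**Index Terms:** Differential Privacy, Stochastic Block Model, Partial Recovery, Lower Bounds, Spectral Clustering.

## I. Introduction

Community detection asks for a partition of a network into groups that are more densely connected inside than across. Its standard test case is the binary stochastic block model (SBM), in which two of $n$ vertices are joined with probability $p$ if their hidden labels agree and with probability $q<p$ otherwise.

When the links are confidential, one asks for edge differential privacy (DP) [1]: a single edge may change the law of the output only slightly. This forces errors even when the labels could otherwise be recovered exactly.

Koskela, Seif and Goldsmith [2] measure this loss through $(\beta,\eta)$-accurate recovery, which allows a fraction $\beta$ of wrong labels and a failure probability $\eta$. They prove a necessary condition on the privacy budget $\epsilon$, analyze three private spectral methods, and plot overlap against $\epsilon$. Their necessary and sufficient conditions are polynomially far apart. We close this gap for well-separated models, including the leading constant.

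**Related Work.** The closest results are those of Chen et al. [3]. For small $\beta$, they show by packing that pure DP requires
$$\epsilon=\Omega\Big(\frac{\log(1/\beta)}{n(p-q)}+\frac{\log(1/\eta)}{\beta n^2(p-q)}\Big),$$
and they match the first term up to a constant in exponential time. Chen, Sridharan and Steurer [4] give polynomial-time pure DP algorithms. These reach error $\beta$ once $\epsilon n(p-q)$ and the signal-to-noise ratio exceed a constant depending on $\beta$. They also obtain some positive correlation for every fixed $\epsilon>0$ above the Kesten–Stigum threshold. Both papers cover sparser graphs than we do, but these bounds do not identify the leading constant. Private exact recovery is studied in [3], [5], [6], [7].

**Key Outstanding Challenge.** The error is exponential in $\epsilon n(p-q)$, so an unknown constant in the budget is an unknown power of the error. Two factors of two obstruct a sharp result. An edge affects the scores of both of its endpoints, and the general method for extending a pure DP mechanism from typical graphs to all graphs doubles $\epsilon$ [8]. On the converse side, the packing bounds of [2], [3] are insensitive to $\eta$ unless it is exponentially small in $\beta n$.

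**Contributions.** Define
$$\Lambda(\beta,\eta)=\log\frac{1-\beta}{\beta}+\log\frac1{4x(1-x)},\qquad x=\max\Big\{\frac12,\,(1-\beta)(1-\eta)\Big\}.\tag{1}$$
The following results hold for known $p,q$ with $n(p-q)^2/p\gg\log n$, and for $\beta,\eta$ in the range of Assumption 1 below.

1. **Lower Bound:** For uniformly random labels and $\delta\le n^{-2}$, every $(\beta,\eta)$-accurate estimator needs $\epsilon n(p-q)\ge(1-o(1))\Lambda(\beta,\eta)$. This also holds for exactly equal communities if $\beta\to0$, or if $\beta$ is fixed and $\eta\to0$.

2. **Saturated Power Iteration:** A polynomial-time spectral method attains the bound for every labeling and every inverse polynomial $\delta$. It charges each edge to at most one endpoint.

3. **Pure DP at the Same Price:** An inefficient mechanism attains the bound with $\delta=0$. It uses an extension to all graphs that loses only a factor $1+o(1)$.

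4. **Tradeoff Analysis:** If $\epsilon n(p-q)\to\theta\in(0,\infty)$, the minimax mean error tends to $\frac12e^{-\theta/2}$. If failure probability $1/2$ is allowed, the error threshold is $1/(1+e^\theta)$ instead. Confidence therefore affects the leading term of the budget, by up to a factor of two.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $t_+=\max\{t,0\}$. Graphs are identified with adjacency matrices. The distance $d(\mathbf A,\mathbf A')$ counts the vertex pairs on which two graphs differ, and graphs at distance one are *adjacent*. Limits are taken as $n\to\infty$, uniformly over graphs and labelings. A quantity is *negligible* if it is $O(n^{-C})$ for every fixed $C$. A positive function of a graph is *$\epsilon$-smooth* if its logarithm changes by at most $\epsilon$ between adjacent graphs. Sums, maxima and minima preserve $\epsilon$-smoothness, and the parameters add under products. We set $\operatorname{sign}(0)=1$.

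## II. Problem Statement & Preliminaries

For $\sigma\in\{\pm1\}^n$ and $0\le q<p\le1$, a graph $\mathbf G\sim\mathrm{SBM}(\sigma)$ contains each pair $\{i,j\}$ independently, with probability $p$ if $\sigma_i=\sigma_j$ and $q$ otherwise. Estimators may depend on $p$ and $q$. For a graph $\mathbf A$, put
$$\Delta=\frac{n(p-q)}2,\qquad \mathbf B=\mathbf A-\frac{p+q}2\mathbf 1\mathbf 1^\top .$$
The entries of $\mathbf B$ lie in $[-1,1]$. The number of errors up to a global flip is $h(y,\sigma)=\min\{\mathrm{Ham}(y,\sigma),\mathrm{Ham}(-y,\sigma)\}$, and the overlap is $1-h/n$.

**Definition 1 (Accurate Recovery [2]).** An estimator $\hat\sigma$ is $(\beta,\eta)$-accurate for $\sigma$ if $\Pr(h(\hat\sigma(\mathbf G),\sigma)\le\beta n)\ge1-\eta$ when $\mathbf G\sim\mathrm{SBM}(\sigma)$.

**Definition 2 (Edge DP).** An estimator is $(\epsilon,\delta)$-edge DP if $\Pr(\hat\sigma(\mathbf A)\in\mathcal E)\le e^\epsilon\Pr(\hat\sigma(\mathbf A')\in\mathcal E)+\delta$ for all adjacent $\mathbf A,\mathbf A'$ and all sets $\mathcal E$. It is *pure* if $\delta=0$.

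**Assumption 1.** For a constant $c_0>0$,
$$\frac{n(p-q)^2}{p\log n}\to\infty,\qquad\frac{\beta n}{\log n}\to\infty,\qquad\beta\le\frac12-c_0,\qquad n^{-1/c_0}\le\eta\le1-c_0 .$$

This includes all fixed $p>q$. We work under Assumption 1 throughout and take $n$ sufficiently large.

Let $F$ be the Laplace distribution function: $F(t)=e^t/2$ for $t\le0$, and $F(-t)=1-F(t)$. Then $F'=\min\{F,1-F\}$, so $\log F$ and $\log(1-F)$ are 1-Lipschitz. Formula (1) is equivalent to
$$\Lambda(\beta,\eta)=F^{-1}\big((1-\eta)(1-\beta)\big)-F^{-1}\big((1-\eta)\beta\big).\tag{2}$$
By (1), $\Lambda$ is nonincreasing in $\eta$, and
$$4c_0\le\log\frac{1-\beta}\beta\le\Lambda(\beta,\eta)\le\Lambda(\beta,0)=2\log\frac1{2\beta}.\tag{3}$$

Set $\zeta=\big(p\log n/(n(p-q)^2)\big)^{1/4}$. Then $\zeta\to0$, while both $\zeta^2\Delta^2/(np)$ and $\zeta^2\Delta$ grow faster than $\log n$.

**Definition 3 (Typical Graphs).** The set $\mathcal T_\sigma$ consists of the graphs for which $\mathbf N=\mathbf B-\frac\Delta n\sigma\sigma^\top$ satisfies $\|\mathbf N\|\le\zeta\Delta$ and $\|\mathbf N\sigma\|_\infty\le\zeta\Delta$.

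**Lemma II.1.** *For every $\sigma$, a graph $\mathbf G\sim\mathrm{SBM}(\sigma)$ lies in $\mathcal T_\sigma$ except with negligible probability.*

*Proof.* We have $\mathbf N=\mathbf G-\mathbb E\mathbf G-p\mathbf I$. By the matrix and scalar Bernstein inequalities [9], each of $\|\mathbf G-\mathbb E\mathbf G\|$ and $\|(\mathbf G-\mathbb E\mathbf G)\sigma\|_\infty$ exceeds $t$ with probability at most $2n\exp(-t^2/(2np+2t/3))$. Take $t=\zeta\Delta/2$. ∎

## III. Main Results & Discussions

We begin with the converse and then match it, first under approximate DP and then under pure DP.

### A. General Lower Bound

The first lemma applies group privacy to an event and to its complement. This is a known device; see [10] for its Laplace limit and [11] for binary mechanisms.

**Lemma III.1.** *Let $a_0,\dots,a_r\in[0,1]$ satisfy $a_{k+1}\le e^\epsilon a_k+\delta$ and $1-a_k\le e^\epsilon(1-a_{k+1})+\delta$. Put $\nu=\delta/(e^\epsilon-1)$ and $\tilde a_k=(a_k+\nu)/(1+2\nu)$. If $\tilde a_0\le x\le\frac12$ and $\tilde a_r\ge x'$ with $x,x'\in(0,1)$, then*
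$$F^{-1}(x')-F^{-1}(x)\le\epsilon(r+1).$$

*Proof.* The hypotheses give $\tilde a_{k+1}\le e^\epsilon\tilde a_k$ and $1-\tilde a_k\le e^\epsilon(1-\tilde a_{k+1})$. If $x'\le\frac12$, the claim follows from $x'\le e^{\epsilon r}x$. Otherwise, choose $k$ with $\tilde a_k\le\frac12<\tilde a_{k+1}$. Then $\frac12\le e^{\epsilon(k+1)}x$ and $\frac12\le e^{\epsilon(r-k)}(1-x')$. Multiply these inequalities and take logarithms. ∎

We apply the lemma to the label of one vertex, in the spirit of the nonprivate reduction in [12].

**Theorem III.1 (Necessary Condition).** *Let Assumption 1 hold, fix $\gamma\in(0,1)$, and suppose $\delta n(p-q)=o(\beta)$. For large $n$, no $(\epsilon,\delta)$-edge DP estimator with*
$$\epsilon\le(1-\gamma)\frac{\Lambda(\beta,\eta)}{n(p-q)}$$
*is $(\beta,\eta)$-accurate, even on average over a uniform $\sigma\in\{\pm1\}^n$.*

The condition on $\delta$ holds whenever $\delta\le n^{-2}$.

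*Proof.* Suppose such an estimator exists for infinitely many $n$. Increasing $\epsilon$ preserves privacy, so assume equality in the bound on $\epsilon$. Then $\nu\le\delta/\epsilon=o(\beta)$.

*Coupling.* Draw $\sigma$ and a vertex $i$ uniformly and independently, and obtain $\sigma'$ by flipping $\sigma_i$. Generate $\mathbf G\sim\mathrm{SBM}(\sigma)$ and $\mathbf G'\sim\mathrm{SBM}(\sigma')$ from the same uniform variable for each pair. Then $d(\mathbf G,\mathbf G')\sim\mathrm{Bin}(n-1,p-q)$, which exceeds $r=\lceil2(1+\zeta)\Delta\rceil$ with negligible probability. The pairs $(\sigma,\mathbf G)$ and $(\sigma',\mathbf G')$ have the same law, and each is independent of $i$.

*The event.* Let $\pi_t=\Pr(h(\hat\sigma(\mathbf G),\sigma)\le t)$. By pigeonhole, there is an integer $t$ with
$$0\le t-\lfloor\beta n\rfloor\le\sqrt{\beta n},\qquad\pi_{t+1}-\pi_t\le1/\sqrt{\beta n}.$$
In particular $\pi_t\ge1-\eta\ge c_0$ and $t+1<n/2$. Define
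$$\mathcal E=\{y:\ \mathrm{Ham}(\varsigma y,\sigma)\le t\ \text{ and }\ \varsigma y_i=\sigma_i\ \text{ for some }\varsigma\in\{\pm1\}\}.$$
Averaging over $i$ gives $\Pr(\hat\sigma(\mathbf G)\in\mathcal E)\ge\pi_t(1-t/n)$.

If $y\in\mathcal E$, then $\varsigma y$ disagrees with $\sigma'$ in at most $t+1$ places, one of which is $i$. Since $t+1<n/2$, the sign $\varsigma$ is determined by $y$ and $\sigma'$. Hence $\Pr(\hat\sigma(\mathbf G')\in\mathcal E)\le\pi_{t+1}(t+1)/n$.

*Interpolation.* Move from $\mathbf G'$ toward $\mathbf G$ one pair at a time, staying at $\mathbf G$ once it is reached. Let $a_k$ be the probability that the output on the $k$th graph lies in $\mathcal E$. The inequalities of Lemma III.1 hold conditionally on $(\sigma,i,\mathbf G,\mathbf G')$, and therefore on average. The preceding bounds give
$$\tilde a_0\le\pi_t\beta+o(\beta),\qquad\tilde a_r\ge\pi_t(1-\beta)-o(\beta).$$
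The derivative of $F^{-1}$ is $O(1/\beta)$ near both of these values. By Lemma III.1 and (2),
$$\epsilon(r+1)\ge\Lambda(\beta,1-\pi_t)-o(1)\ge\Lambda(\beta,\eta)-o(1).$$
Since $r+1=(1+o(1))n(p-q)$ and $\Lambda\ge4c_0$, this is a contradiction. ∎

The model in [2] has communities of equal size, although its converse quantifies over all labelings. Prescribing the sizes does not help in the following cases.

**Corollary III.1 (Equal Communities).** *Let $n$ be even. Suppose that $\beta\to0$, or that $\beta$ is fixed and $\eta\to0$. Then Theorem III.1 also holds for estimators required to be accurate only for every $\sigma$ with $\sum_j\sigma_j=0$.*

*Proof.* If $\beta\to0$, repeat the proof with $\sigma$ uniform among balanced labelings and $t=\lfloor\beta n\rfloor$. Then $a_r\ge(1-\eta)(1-\beta)-o(\beta)$. Given $(\sigma',\mathbf G')$, the vertex $i$ is uniform in the larger community, so $a_0\le2(t+1)/n$. This yields $\epsilon(r+1)\ge\Lambda(\beta,\eta)-O(1)$, which suffices because $\Lambda\to\infty$.

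In the second case, fix a large integer $J$. Let $\frac12\sum_j\sigma_j$ be uniform on $\{-J,\dots,J\}$, and let $\sigma$ be uniform given this sum. Each such $\sigma$ is within $J$ flips of a balanced labeling. By coupling and group privacy, more than $t=\lfloor\beta n\rfloor+J$ errors occur with probability at most $e^{\epsilon Jr}(\eta+\nu)+o(1)=o(1)$. Thus $a_r\ge1-\beta-o(1)$.

With probability at least $1-2/J$ we have $|\frac12\sum_j\sigma'_j|<J$. In that case all single flips of $\sigma'$ have the same prior probability up to a factor $1+o(1)$, so $i$ is conditionally uniform up to such a factor. Hence $a_0\le\beta+2/J+o(1)$. Apply Lemma III.1 and let $J\to\infty$. ∎

### B. Saturated Power Iteration Method

The method computes a score for each vertex and passes the scores through a random channel. Like the nonprivate algorithm of [13], it refines a spectral estimate by a nonlinear power iteration. Unsuitable inputs are rejected by propose-test-release [14]. The output $\perp$ denotes abstention and may be replaced by any fixed labeling.

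Fix $\gamma>0$ and a small constant $\xi\in(0,1/10)$. Put
$$b=(1-\xi)\beta,\qquad c=1-(1-\xi)\eta,\qquad\kappa=\tfrac12\Lambda(b,1-c),\qquad\epsilon_0=\frac{\kappa}{(1-4\xi)\Delta}.$$
Replacing $(\beta,\eta)$ by $(b,1-c)$ in (1) multiplies $(1-\beta)/\beta$ by at most $(1+\xi)/(1-\xi)$. It does not decrease $x$, and it multiplies $1-x$ by at least $1-\xi$. Hence $2\kappa\le\Lambda(\beta,\eta)+4\xi$. By (3), we can choose $\xi$ so that
$$(1+2\xi)\epsilon_0\le(1+\gamma)\frac{\Lambda(\beta,\eta)}{n(p-q)}.\tag{4}$$
Also $\kappa\ge2c_0$ and $4c_0/n\le\epsilon_0=o(1)$.

#### 1) Auxiliary Results for Saturated Power Iteration

Let $s_0=-\frac12\big[F^{-1}(c(1-b))+F^{-1}(cb)\big]$. This is nonnegative because $c(1-b)\le1-cb$. For $|t|\le\kappa$, define
$$\phi(t)=F(t-s_0)/c,\qquad z(t)=\phi(t)+\phi(-t).$$
By (2), $\phi(\kappa)=1-b$ and $\phi(-\kappa)=b$. For $s\in[-\kappa,\kappa]^n$ and $y\in\{\pm1\}^n$, set
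$$\Pi_s(y)=\frac c2\Big[\prod_i\phi(y_is_i)+\prod_i\phi(-y_is_i)\Big],\qquad\Pi_s(\perp)=1-c\prod_iz(s_i).$$

**Lemma III.2 (Label Channel).** *$\Pi_s=\Pi_{-s}$ is a probability distribution with $\Pi_s(\perp)\ge1-c$. For every outcome $o$, including $\perp$,*
$$|\log\Pi_s(o)-\log\Pi_{s'}(o)|\le\|s-s'\|_1 .$$

*Proof.* The function $z$ is even. For $t\ge0$ we have $|t-s_0|\le t+s_0$, so
$$0\le cz'(t)=F'(t-s_0)-F'(-t-s_0)\le1-F(t-s_0)-F(-t-s_0)=1-cz(t).$$
Thus $z\le z(\kappa)=1$, which proves the first claim. It also follows that
$$|\partial\Pi_s(\perp)/\partial s_i|\le c|z'(s_i)|\le1-cz(s_i)\le\Pi_s(\perp).$$
This proves the bound for $\perp$. For labelings it holds because $\log\phi$ is 1-Lipschitz. ∎

To sample from $\Pi_s$, first abstain with probability $1-c$. Otherwise, each vertex independently chooses $\pm1$ with probabilities $\phi(\pm s_i)$ and forces abstention with the remaining probability. Finally, apply a uniform global sign.

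At $s=\kappa\sigma$ no vertex forces abstention, and each label is wrong with probability $b$. By a Chernoff bound,
$$\Pi_{\kappa\sigma}\{y:h(y,\sigma)\le\beta n\}\ge1-\eta+\xi\eta-e^{-\xi^2bn/3}.\tag{5}$$
The last term is negligible, whereas $\xi\eta$ is at least inverse polynomial.

We now construct the scores. Let $\psi$ be the odd continuous function that equals $0$ on $[0,1-2\xi]$, equals $1$ on $[1-\xi,\infty)$, and is linear in between. It is $1/\xi$-Lipschitz. For $w\in[-1,1]^n$, define coordinatewise
$$\Phi_{\mathbf A}(w)=\psi\Big(\frac{\mathbf Bw}\Delta\Big),\qquad s(\mathbf A,w)=\kappa\,\operatorname{clip}_{[-1,1]}\Big(\frac{\mathbf Bw}{(1-3\xi)\Delta}\Big).$$
The order of the thresholds matters: a vertex receives a nonzero weight only after its own score has saturated.

Put $K=\lceil\zeta\Delta\rceil$, $R=\zeta\Delta K$ and $\alpha=4/(\xi\Delta)$. Then $K=o(\Delta)$, $R=o(\Delta^2)$ and $K\alpha=o(1)$. We use two measures of atypicality.

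- $U(\mathbf A,w)$ is the sum of the $K$ largest of the numbers $\big((1-\zeta)\Delta-|(\mathbf Bw)_i|\big)_+$.
- $D(\mathbf A)$ is the minimum of $\frac12\sum_{i,j}|A_{ij}-Y_{ij}|$ over symmetric $\mathbf Y\in[0,1]^{n\times n}$ and $\mathbf X\succeq0$ such that $\operatorname{tr}\mathbf X=1$ and $\|\mathbf Y-\frac{p+q}2\mathbf 1\mathbf 1^\top-\Delta\mathbf X\|\le\zeta\Delta$.

The second is the value of a bounded, strictly feasible semidefinite program. It changes by at most one between adjacent graphs. For the first, note that
$$U(\mathbf A,w)\le2R\quad\Longrightarrow\quad S=\{i:|(\mathbf Bw)_i|<(1-3\zeta)\Delta\}\ \text{ has fewer than }K\text{ elements}.\tag{6}$$
Call $w$ a *witness* for $\mathbf A$ if $\Phi_{\mathbf A}(w)=w$ and $D(\mathbf A)+U(\mathbf A,w)\le2R$.

**Lemma III.3 (Convergence).** *Suppose $\mathbf A$ has a witness $w$. Let $v$ be a unit eigenvector for the largest eigenvalue of $\mathbf B$. Started at $\operatorname{sign}(v)$, the iteration of $\Phi_{\mathbf A}$ converges to $w$ or $-w$, and each step at least halves the Euclidean distance to the limit. In particular, the witness is unique up to sign.*

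*Proof.* Take optimal $\mathbf X,\mathbf Y$ in the definition of $D(\mathbf A)$. Since $\|\mathbf A-\mathbf Y\|_F^2\le4R$, we have $\|\mathbf B-\Delta\mathbf X\|=o(\Delta)$.

Every product $w_i(\mathbf Bw)_i$ is nonnegative, and $|w_i|=1$ outside $S$. Hence $w^\top\mathbf Bw\ge(n-K)(1-3\zeta)\Delta$, and
$$\|\mathbf X-ww^\top/n\|_F^2\le2-2w^\top\mathbf Xw/n=o(1).$$
Thus $\mathbf B/\Delta=ww^\top/n+\mathbf E$ with $\|\mathbf E\|=o(1)$.

Comparing Rayleigh quotients gives $\langle v,w\rangle^2\ge(1-o(1))n$. After replacing $w$ by $-w$ if necessary, $\|\sqrt n\,v-w\|=o(\sqrt n)$. Outside $S$ we have $|\operatorname{sign}(v_i)-w_i|\le2|\sqrt n\,v_i-w_i|$. Therefore $\|\operatorname{sign}(v)-w\|=o(\sqrt n)$.

Now let $\|u-w\|\le\xi\sqrt n/2$ and $a=\langle w,u-w\rangle/n$, so that $|a|\le\|u-w\|/\sqrt n\le\xi/2$. We have
$$\mathbf Bu/\Delta=\mathbf Bw/\Delta+aw+\mathbf E(u-w).$$
Outside $S$, adding $aw$ to $\mathbf Bw/\Delta$ does not change the value of $\psi$. Consequently
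$$\|\Phi_{\mathbf A}(u)-w\|\le\xi^{-1}\big(\sqrt{K/n}+\|\mathbf E\|\big)\|u-w\|\le\tfrac12\|u-w\|.\qquad∎$$

**Lemma III.4 (Approximate Fixed Points).** *If $u\in[-1,1]^n$ satisfies $U(\mathbf A,u)\le2R$ and $\|\Phi_{\mathbf A}(u)-u\|_1\le\alpha/2$, then $\Phi_{\mathbf A}$ has a fixed point $w$ with $\|w-u\|_1\le\alpha$ and $U(\mathbf A,w)\le U(\mathbf A,u)+1$.*

*Proof.* Consider the points $w\in[-1,1]^n$ with $\|w-u\|_1\le\alpha$. On this set, $\|\mathbf Bw-\mathbf Bu\|_\infty\le\alpha$. By (6), all but at most $K$ coordinates of $\Phi_{\mathbf A}$ are therefore constant there. Each coordinate is $1/(\xi\Delta)$-Lipschitz in $\ell_1$, so $\Phi_{\mathbf A}$ has $\ell_1$ Lipschitz constant at most $K/(\xi\Delta)\le\frac12$. It maps the set into itself and has a fixed point in it. The change in $U$ is at most $K\alpha\le1$. ∎

If $\mathbf A$ has a witness $w$, define
$$V(\mathbf A)=\min\{R,\,D(\mathbf A)+U(\mathbf A,w)\},\qquad\Pi_{\mathbf A}=\Pi_{s(\mathbf A,w)}.$$
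Neither depends on the sign of $w$. If there is no witness, set $V(\mathbf A)=R$.

**Lemma III.5 (Sensitivity).**

*(a) If $\mathbf A\in\mathcal T_\sigma$, then $V(\mathbf A)=0$ and $\Pi_{\mathbf A}=\Pi_{\kappa\sigma}$.*

*(b) $V$ changes by at most $4$ between adjacent graphs.*

*(c) On the graphs with $V<R$, every probability $\Pi_{\mathbf A}(o)$ is $\epsilon_0$-smooth.*

*Proof.* For (a), typicality gives $\sigma_i(\mathbf B\sigma)_i\ge(1-\zeta)\Delta$ for all $i$. So $\sigma$ is a fixed point with $U=0$ and score $\kappa\sigma$. Taking $\mathbf Y=\mathbf A$ and $\mathbf X=\sigma\sigma^\top/n$ gives $D=0$.

For (b) and (c), let $V(\mathbf A)<R$ with witness $w$, and let $\mathbf A'$ differ from $\mathbf A$ on the pair $\{k,l\}$. Then $U(\mathbf A',w)\le U(\mathbf A,w)+2$ and $\|\Phi_{\mathbf A'}(w)-w\|_1\le2/(\xi\Delta)=\alpha/2$. Lemma III.4 gives a fixed point $w'$ for $\mathbf A'$ with $\|w'-w\|_1\le\alpha$ and
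$$D(\mathbf A')+U(\mathbf A',w')\le V(\mathbf A)+4\le2R.$$
Thus $w'$ is a witness and $V(\mathbf A')\le V(\mathbf A)+4$. This inequality is trivial when $V(\mathbf A)=R$, so (b) follows by symmetry.

With $\mathbf e_k$ denoting a standard basis vector,
$$\mathbf B'w'-\mathbf Bw=\pm(w_l\mathbf e_k+w_k\mathbf e_l)+\mathbf B'(w'-w).$$
The last term has entries of size at most $\alpha$. If $w_i\ne0$, then $|(\mathbf Bw)_i|>(1-2\xi)\Delta$, so the score of $i$ stays saturated and does not change. Only coordinates with $w_i=0$ can change, and by (6) there are at most $K$ of them. On these coordinates, the first term has $\ell_1$ norm
$$|w_l|\,\mathbb 1\{w_k=0\}+|w_k|\,\mathbb 1\{w_l=0\}\le1 .$$
Therefore
$$\|s(\mathbf A',w')-s(\mathbf A,w)\|_1\le\frac{\kappa(1+K\alpha)}{(1-3\xi)\Delta}\le\epsilon_0,$$
and Lemma III.2 gives (c). ∎

#### 2) Main Result for Saturated Power Iteration

> **Algorithm 1: Saturated Power Iteration**
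>
> 1. Set $w\leftarrow\operatorname{sign}(v)$, where $v$ is an eigenvector for the largest eigenvalue of $\mathbf B$.
> 2. Repeat $w\leftarrow\Phi_{\mathbf A}(w)$ for $n$ steps.
> 3. Set $\tilde V\leftarrow D(\mathbf A)+U(\mathbf A,w)$.
> 4. If $\tilde V\ge R$ or $\|\Phi_{\mathbf A}(w)-w\|_1>\alpha/2$, return $\perp$.
> 5. With probability $F\big(\xi\epsilon_0(R/2-\tilde V)/4\big)$, return a sample from $\Pi_{s(\mathbf A,w)}$. Otherwise return $\perp$.

**Theorem III.2 (Efficient Achievability).** *Let Assumption 1 hold and fix $\gamma,C>0$. For large $n$, Algorithm 1 runs in polynomial time, is $(\beta,\eta)$-accurate for every $\sigma\in\{\pm1\}^n$, and is $(\epsilon,n^{-C})$-edge DP with*
$$\epsilon=(1+\gamma)\frac{\Lambda(\beta,\eta)}{n(p-q)}.$$

*Proof.* Put $\ell=\epsilon_0R$. Then
$$\ell\ge\kappa\zeta^2\Delta,\qquad\text{so}\qquad\ell/\log n\to\infty.\tag{7}$$
Let $g(\mathbf A)=F\big(\xi\epsilon_0(R/2-V(\mathbf A))/4\big)$. Consider an ideal algorithm that abstains if $V(\mathbf A)=R$. Otherwise, it samples from $\Pi_{\mathbf A}$ with probability $g(\mathbf A)$ and abstains with the remaining probability.

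By Lemma III.5, both $g$ and $1-g$ are $\xi\epsilon_0$-smooth. On $\{V<R\}$, every output probability is therefore $(1+\xi)\epsilon_0$-smooth. If one of two adjacent graphs has $V=R$, both have $V\ge R-4$. By (7), the algorithm then abstains on both except with negligible probability. So the ideal algorithm is $(1+\xi)\epsilon_0$-edge DP with negligible $\delta$.

On typical graphs, $1-g=\frac12e^{-\xi\ell/8}$ is negligible. Lemma II.1, Lemma III.5(a) and (5) show that the success probability is at least $1-\eta+\xi\eta/2$.

It remains to compare Algorithm 1 with the ideal algorithm. If $\mathbf A$ has no witness, Step 4 abstains, since otherwise Lemma III.4 would produce one. If it has a witness, Lemma III.3 shows that Step 2 finds it to exponential precision. The residual test then passes, and the two algorithms can disagree on the test against $R$ only where $g$ is negligible. On every input, their output laws are thus within negligible total variation distance.

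This remains true if the semidefinite program and the arithmetic are carried out to exponential precision, which takes polynomial time. The proof of Lemma III.3 only needs a unit vector $v$ whose Rayleigh quotient is within $1$ of the maximum. The theorem follows from (4). ∎

**Remark III.1.** The algorithm deliberately abstains with probability almost $\eta$ on typical graphs. As a vertex moves between communities, probability can then pass through $\perp$ on its way from one label to the other. This is how a larger failure probability reduces the budget.

### C. Extension to Pure Edge DP

We now remove $\delta$. The extension of [8] forms a Lipschitz envelope of the output probabilities and normalizes it, which doubles the budget. We show that a suitable envelope has controlled total mass on every graph. It can then be scaled by a constant and used without normalization. A related idea, mixing with a dominating reference distribution, appears in [4].

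#### 1) Auxiliary Results for the Pure DP Mechanism

Let $\rho(t)=t(1-t/n)$. For labelings $\sigma,\tau$, write
$$\rho(\sigma,\tau)=\rho(h(\sigma,\tau))=\frac1{4n}\sum_{i,j}(1-\sigma_i\sigma_j\tau_i\tau_j).$$
For a random labeling $\sigma$ with an arbitrary law, put
$$C_{ij}=\mathbb E[\sigma_i\sigma_j],\qquad\Gamma=\sum_{i,j}(1-|C_{ij}|).$$

**Lemma III.6 (Distance to Typical Graphs).** *Fix an integer $M\ge10$. Uniformly over all graphs $\mathbf A$ and all laws of $\sigma$,*
$$\mathbb E\,d(\mathbf A,\mathcal T_\sigma)\ge(1-o(1))\Big(1-\frac3{\sqrt M}\Big)\frac{\Delta\Gamma}{2n}.$$

*Proof.* Take independent copies $\sigma^1,\dots,\sigma^M$. Let $\mathbf G^l\in\mathcal T_{\sigma^l}$ be nearest to $\mathbf A$, with noise matrix $\mathbf N^l$ as in Definition 3. Put
$$\hat C_{ij}=\frac1M\sum_l\sigma^l_i\sigma^l_j,\qquad\hat\Gamma=\sum_{i,j}(1-|\hat C_{ij}|).$$
Partition the vertices into at most $2^{M-1}$ cells according to $(\sigma^1_i\sigma^l_i)_{l\le M}$. Let $I_0$ be a largest cell, and let $k=n-|I_0|$. Within a cell $|\hat C_{ij}|=1$, and across cells $1-|\hat C_{ij}|\ge2/M$. Hence
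$$\hat\Gamma\ge\frac{nk}{M2^M}.\tag{8}$$

For distinct cells $I,I'$ and a graph $\mathbf H$, define
$$\Sigma_{II'}(\mathbf H)=\sum_{i\in I,\,j\in I'}\Big(H_{ij}-\frac{p+q}2\Big)\sigma^1_i\sigma^1_j .$$
Different unordered pairs of cells involve disjoint vertex pairs, so
$$d(\mathbf A,\mathbf G^l)\ge\sum_{\{I,I'\}}|\Sigma_{II'}(\mathbf A)-\Sigma_{II'}(\mathbf G^l)|.$$
The sign $\chi^l_{II'}=\sigma^1_i\sigma^1_j\sigma^l_i\sigma^l_j$ is constant on $I\times I'$. Writing $\sigma^l_I$ for $\sigma^l$ with the entries outside $I$ set to zero, we have
$$\Sigma_{II'}(\mathbf G^l)=\frac\Delta n|I||I'|\chi^l_{II'}\pm(\sigma^l_I)^\top\mathbf N^l\sigma^l_{I'}.$$
If neither cell is $I_0$, the last term has size at most $\zeta\Delta k$ by the operator norm bound. If $I'=I_0$, write $\sigma^l_{I_0}=\sigma^l-\sigma^l_{I_0^c}$. The two bounds in Definition 3 then give at most $2\zeta\Delta k$.

For any real $t$ and signs $\chi^l$, pairing opposite signs gives $\frac1M\sum_l|t-\chi^l|\ge1-|\frac1M\sum_l\chi^l|$. Apply this to each pair of cells and use (8):
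$$\frac1M\sum_ld(\mathbf A,\mathbf G^l)\ge\frac{\Delta\hat\Gamma}{2n}-4^M\zeta\Delta k\ge(1-o(1))\frac{\Delta\hat\Gamma}{2n}.$$

It remains to bound $\mathbb E\hat\Gamma$. Fix $i,j$, and put $\pi=(1-|C_{ij}|)/2\le\frac12$. Then $1-|\hat C_{ij}|$ is distributed as $2Z-2(2Z-1)_+$, where $MZ\sim\mathrm{Bin}(M,\pi)$. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb E(2Z-1)_+\le2\,\mathbb E\big[|Z-\pi|\,\mathbb 1\{Z>\tfrac12\}\big]\le2\sqrt{\pi/M}\sqrt{2\pi}\le3\pi/\sqrt M .$$
Thus $\mathbb E\hat\Gamma\ge(1-3/\sqrt M)\Gamma$. ∎

The next lemma uses the conditioning argument of Barak, Raghavendra and Steurer [15]. We need its error to be relative to $\Gamma$.

**Lemma III.7 (Few Centers).** *For every integer $M\ge1$ and every random labeling $\sigma$, there is a labeling $\tau=\tau(\sigma)$ taking at most $2^M$ values such that*
$$\mathbb E\,\rho(\sigma,\tau)\le\Big(1+\frac4{\sqrt M}\Big)\frac\Gamma{4n}.$$

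*Proof.* By averaging, some vertex $v$ has $\sum_i(1-C_{iv}^2)\le2\Gamma/n$. Put $x=\sigma_v\sigma$. For a vertex set $J$, define
$$\mathcal V(J)=\mathbb E\sum_i\operatorname{Var}(x_i\mid x_J),\qquad\mathcal K(J)=\mathbb E\sum_{i,j}|\operatorname{Cov}(x_i,x_j\mid x_J)|.$$
Then $\mathcal V(J)\le\mathcal V(\emptyset)\le2\Gamma/n$. Since $x_j$ is binary, the law of total variance gives
$$\mathcal V(J)-\mathcal V(J\cup\{j\})=\mathbb E\sum_i\frac{\operatorname{Cov}(x_i,x_j\mid x_J)^2}{\operatorname{Var}(x_j\mid x_J)},$$
with $0/0=0$. By Cauchy–Schwarz,
$$\mathcal K(J)^2\le n^2\,\mathcal V(\emptyset)\max_j\big[\mathcal V(J)-\mathcal V(J\cup\{j\})\big].$$
Grow $J$ by repeatedly adding a maximizing $j$. One of the first $M$ decrements is at most $\mathcal V(\emptyset)/M$. This gives a set with $|J|<M$ and $\mathcal K(J)\le2\Gamma/\sqrt M$.

Let $\tau_i=\operatorname{sign}\mathbb E[x_i\mid x_J]$. Then
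$$\tau_i\tau_j\,\mathbb E[x_ix_j\mid x_J]\ge\big|\mathbb E[x_ix_j\mid x_J]\big|-2|\operatorname{Cov}(x_i,x_j\mid x_J)|.$$
The first term on the right has expectation at least $|C_{ij}|$. Summing over $i,j$ gives $4n\,\mathbb E\rho(\sigma,\tau)\le\Gamma+2\mathcal K(J)$. ∎

**Lemma III.8 (Mass of the Envelope).** *There is $M=M(\xi)$ such that the following holds for large $n$. Let $0\le\lambda\le2\kappa$, and let positive weights $f(y\mid\sigma)$ satisfy*
$$\sum_yf(y\mid\sigma)\le Z,\qquad f(y\mid\sigma)\le e^{\lambda\rho(\sigma,\tau)}f(y\mid\tau)$$
*for all $y,\sigma,\tau$. Then*
$$W_{\mathbf A}(y)=\max_\sigma f(y\mid\sigma)\,e^{-\epsilon_0d(\mathbf A,\mathcal T_\sigma)}$$
*is $\epsilon_0$-smooth, and $\sum_yW_{\mathbf A}(y)\le2^MZ$ for every graph $\mathbf A$.*

*Proof.* Smoothness holds because $W_{\mathbf A}(y)$ is a maximum of $\epsilon_0$-smooth functions.

Let $Z_{\mathbf A}=\sum_yW_{\mathbf A}(y)$. Draw $y$ from $\bar W=W_{\mathbf A}/Z_{\mathbf A}$, and let $\sigma=\sigma(y)$ attain the maximum. For large enough $M$, Lemmas III.6 and III.7 give $\tau=\tau(y)$, taking at most $2^M$ values, with
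$$2\Delta\,\mathbb E\rho(\sigma,\tau)\le(1+\xi)\,\mathbb E\,d(\mathbf A,\mathcal T_\sigma).$$
Since $(1+\xi)\lambda/(2\Delta)\le\epsilon_0$, we get $\lambda\,\mathbb E\rho(\sigma,\tau)\le\epsilon_0\,\mathbb E\,d(\mathbf A,\mathcal T_\sigma)$. Using Jensen's inequality in the last step,
$$\log Z_{\mathbf A}=\mathbb E\Big[\log\frac{f(y\mid\sigma)}{\bar W(y)}-\epsilon_0d(\mathbf A,\mathcal T_\sigma)\Big]\le\mathbb E\log\frac{f(y\mid\tau)}{\bar W(y)}\le\log\sum_yf(y\mid\tau(y)).$$
The last sum is at most $2^MZ$. ∎

We need weights that dominate the label channel on almost all of its outputs. By Assumption 1, we can choose $m=m_n$ with
$$m/\log n\to\infty,\qquad m=o(bn),\qquad m=o(\zeta^2\Delta).$$
By (7), $\kappa m=o(\ell)$. Put $\lambda=\log\frac{1-b}b\le2\kappa$ and $h_0=bn-\sqrt{bnm}>0$, and define
$$f(y\mid\sigma)=(1-b)^n\exp\Big(-\lambda h_0-\lambda\rho\big((h(y,\sigma)-h_0)_+\big)\Big).$$

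**Lemma III.9.** *These weights satisfy the hypotheses of Lemma III.8 with $Z=(n+2)e^{\kappa m}$. Moreover, $f(y\mid\sigma)\ge\Pi_{\kappa\sigma}(y)$ whenever $h(y,\sigma)\ge h_0$.*

*Proof.* On $[0,n/2]$, the function $\rho$ is increasing and concave with $\rho(0)=0$. Hence $|\rho(t)-\rho(t')|\le\rho(|t-t'|)$, and the triangle inequality for $h$ gives the ratio bound.

Write $h=h(y,\sigma)$ and $\mu(h)=b^h(1-b)^{n-h}$. For $h\ge h_0$,
$$f(y\mid\sigma)=\mu(h)e^{\lambda(h-h_0)^2/n}\ge\mu(h)\ge\Pi_{\kappa\sigma}(y).$$
For $h<h_0$ we have $f(y\mid\sigma)\le\mu(h)$.

Let $t=(h-bn)_+$. Hoeffding's inequality [16, Thm. 1] states that, for $b<\frac12$,
$$\Pr\big(\mathrm{Bin}(n,b)\ge bn+t\big)\le\exp\Big(-\frac{\lambda t^2}{(1-2b)n}\Big).$$
The right side therefore bounds $\binom nh\mu(h)$, trivially so when $t=0$. By Cauchy–Schwarz,
$$(h-h_0)_+^2\le\big(t+\sqrt{bnm}\big)^2\le\frac{t^2}{1-2b}+\frac{nm}2 .$$
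At most $2\binom nh$ labelings have a given value of $h$, so their total weight is at most $2e^{\lambda m/2}$. Sum over $0\le h\le n/2$. ∎

#### 2) Main Result for the Pure DP Mechanism

**Theorem III.3 (Pure DP Achievability).** *Let Assumption 1 hold and fix $\gamma>0$. For large $n$, there is an estimator that is $(\beta,\eta)$-accurate for every $\sigma\in\{\pm1\}^n$ and is $(\epsilon,0)$-edge DP with*
$$\epsilon=(1+\gamma)\frac{\Lambda(\beta,\eta)}{n(p-q)}.$$

*Proof.* Let $d(\mathbf A)=\min_\sigma d(\mathbf A,\mathcal T_\sigma)$. By Lemma III.5, $V(\mathbf A)\le4d(\mathbf A)$. So $\Pi_{\mathbf A}$ is defined and $\epsilon_0$-smooth on the graphs with $d(\mathbf A)<R/4$.

*Construction.* On those graphs, let $P_{\mathbf A}$ sample from $\Pi_{\mathbf A}$ with probability $F\big(\xi(m/8-\epsilon_0d(\mathbf A))\big)$ and abstain otherwise. Its probabilities are $(1+\xi)\epsilon_0$-smooth there. On all other graphs, let $P_{\mathbf A}$ always abstain.

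Take $W_{\mathbf A}$ from Lemmas III.8 and III.9, and set
$$W^-_{\mathbf A}=e^{-\xi\ell/10}\,W_{\mathbf A},\qquad W^+_{\mathbf A}=e^{\xi\epsilon_0(R/5-d(\mathbf A))_+}\,W^-_{\mathbf A}.$$
The estimator has output law
$$Q_{\mathbf A}(y)=\max\big\{W^-_{\mathbf A}(y),\,\min\{P_{\mathbf A}(y),W^+_{\mathbf A}(y)\}\big\},\qquad Q_{\mathbf A}(\perp)=1-\sum_yQ_{\mathbf A}(y).$$

*Step 1: $Q_{\mathbf A}$ is close to $P_{\mathbf A}$ on every graph.* We have
$$\sum_y|Q_{\mathbf A}(y)-P_{\mathbf A}(y)|\le\sum_yW^-_{\mathbf A}(y)+P_{\mathbf A}\{y:P_{\mathbf A}(y)>W^+_{\mathbf A}(y)\}.\tag{9}$$
The first term is at most $2^M(n+2)e^{\kappa m-\xi\ell/10}$, which is negligible. If $\epsilon_0d(\mathbf A)\ge m/4$, then $P_{\mathbf A}$ gives total mass at most $e^{-\xi m/8}$ to labelings, so the second term is negligible too.

Suppose instead that $\epsilon_0d(\mathbf A)<m/4$. Choose $\sigma$ with $d(\mathbf A,\mathcal T_\sigma)=d(\mathbf A)$. A shortest path from $\mathbf A$ to $\mathcal T_\sigma$ stays in $\{d<R/4\}$, because $m=o(\ell)$. Hence
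$$P_{\mathbf A}(y)\le e^{m/4}\Pi_{\kappa\sigma}(y),\qquad W^+_{\mathbf A}(y)\ge e^{\xi\ell/10-m/2}f(y\mid\sigma).$$
By Lemma III.9, $P_{\mathbf A}(y)\le W^+_{\mathbf A}(y)$ whenever $h(y,\sigma)\ge h_0$. The second term of (9) is thus at most
$$e^{m/4}\big[\Pr(\mathrm{Bin}(n,b)<h_0)+\Pr(\mathrm{Bin}(n,b)>n/2)\big]\le e^{m/4}\big[e^{-m/2}+e^{-2c_0^2n}\big],$$
which is negligible.

Since $P_{\mathbf A}(\perp)\ge(1-\xi)\eta$ is at least inverse polynomial, $Q_{\mathbf A}$ is a probability distribution. For the same reason, $\log Q_{\mathbf A}(\perp)-\log P_{\mathbf A}(\perp)$ is negligible.

*Step 2: privacy.* Let $\mathbf A,\mathbf A'$ be adjacent. If both have $d<R/4$, then $\log Q(y)$ changes by at most $(1+\xi)\epsilon_0$, because this holds for $P(y)$, $W^-(y)$ and $W^+(y)$. By Step 1, $\log Q(\perp)$ changes by at most $(1+\xi)\epsilon_0$ plus a negligible amount.

Otherwise both graphs have $d\ge R/4-1\ge R/5$. There $Q(y)=W^-(y)$, which is $\epsilon_0$-smooth, and $\log Q(\perp)$ is negligible on both.

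A negligible amount is less than $\xi\epsilon_0$, since $\epsilon_0\ge4c_0/n$. So $Q$ is pure $(1+2\xi)\epsilon_0$-edge DP, and (4) gives the stated budget.

*Step 3: accuracy.* For $\mathbf A\in\mathcal T_\sigma$, the law $Q_{\mathbf A}$ is within negligible total variation distance of $\Pi_{\kappa\sigma}$. Apply Lemma II.1 and (5). ∎

### D. Tradeoff Analysis

Theorems III.1 and III.3 together give the exact price of privacy.

**Corollary III.2 (Optimal Budget).** *Let Assumption 1 hold and $0\le\delta\le n^{-2}$. The infimum of the $\epsilon$ for which some $(\epsilon,\delta)$-edge DP estimator is $(\beta,\eta)$-accurate for every $\sigma\in\{\pm1\}^n$ equals*
$$(1+o(1))\frac{\Lambda(\beta,\eta)}{n(p-q)}.$$

We also obtain the optimal mean overlap, the quantity plotted in the experiments of [2].

**Corollary III.3 (Optimal Overlap Curve).** *Suppose that $n(p-q)^2/(p\log n)\to\infty$, that $0\le\delta\le n^{-2}$, and that $\epsilon n(p-q)\to\theta\in(0,\infty)$. Then, with the infimum taken over $(\epsilon,\delta)$-edge DP estimators,*
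$$\inf_{\hat\sigma}\ \max_{\sigma\in\{\pm1\}^n}\ \frac1n\,\mathbb E\,h(\hat\sigma(\mathbf G),\sigma)\longrightarrow\frac12e^{-\theta/2}.$$

*Proof.* For the upper bound, apply Theorem III.3 with $\eta=1/n$, any fixed $\beta\in(\frac12e^{-\theta/2},\frac12)$, and small enough $\gamma$.

For the lower bound, suppose the mean error is at most a constant $\beta\in(0,\frac12)$ for infinitely many $n$. Use the coupling of Theorem III.1. Draw $T$ uniformly from $[-\sqrt n,\sqrt n]$, independently of everything else, and put
$$\varsigma(y)=\operatorname{sign}\Big(T+\sum_{j\ne i}y_j\sigma_j\Big),\qquad\mathcal E=\{y:\varsigma(y)y_i=\sigma_i\}.$$
Restoring the term $j=i$ changes $\varsigma$ with probability $O(n^{-1/2})$. The restored sign does not depend on $i$, and orienting $y$ by it gives at most $h(y,\sigma)+\sqrt n$ errors. Hence $\Pr(\hat\sigma(\mathbf G)\notin\mathcal E)\le\beta+o(1)$.

The function $\varsigma$ is unchanged when $\sigma$ is replaced by $\sigma'$, so the same argument gives $\Pr(\hat\sigma(\mathbf G')\in\mathcal E)\le\beta+o(1)$. Interpolating as before, Lemma III.1 yields $\theta\ge2\log\frac1{2\beta}$. ∎

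## IV. Comparisons

For small $\beta$ and $p\le\frac12$, the necessary condition of [2, Thm. III.1] is of order $\log(1/\beta)/n+\log(1/\eta)/(\beta n^2)$. Under Assumption 1, it can therefore be raised by a factor of order $1/(p-q)$, and no further.

The error bound of [2] for noisy power iteration becomes nontrivial when $\epsilon$ is of order $\sqrt{\log(1/\delta)\log n}/((p-q)\sqrt n)$. For fixed $\beta,\eta$ and $\delta=n^{-2}$, this exceeds the optimal budget by a factor of order $\sqrt n\log n$. This comparison concerns the proved guarantee of that method, not its empirical performance.

Table I evaluates (1). Its entries are limits as $n\to\infty$, not finite-sample guarantees.

**Table I.** The limiting value of $n(p-q)$ times the optimal budget.

| | $\eta=1/2$ | $\eta=0.1$ | $\eta=0.01$ | $\eta\to0$ |
|---|---|---|---|---|
| $\beta=0.25$ | 1.10 | 1.23 | 1.37 | 1.39 |
| $\beta=0.1$ | 2.20 | 2.68 | 3.14 | 3.22 |
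| $\beta=0.01$ | 4.60 | 5.54 | 7.15 | 7.82 |

When $\beta$ and $\eta$ both tend to zero, $\Lambda=\log\frac1{4\beta(\beta+\eta)}+o(1)$. Raising the confidence thus costs budget until $\eta$ reaches about $\beta$, and adds only a bounded amount to $\Lambda$ afterwards.

## V. Conclusion

Under Assumption 1, with known edge probabilities, unprescribed community sizes and $\delta\le n^{-2}$, the price of edge DP for $(\beta,\eta)$-accurate recovery is $(1+o(1))\Lambda(\beta,\eta)/(n(p-q))$. A spectral method attains it in polynomial time for inverse polynomial $\delta$, and pure DP needs no larger budget.

We do not know whether the pure DP limit can be attained in polynomial time. Our results also do not cover signal-to-noise ratios $O(\log n)$, superpolynomially small $\eta$, or more than two communities. For exactly equal communities with $\beta$ and $\eta$ both fixed, we prove only achievability.
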